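# The Price of Learning a Budget Allocation for Multi-Turn LLM Evaluation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Budgeted evaluation of multi-turn interactions stops most trajectories early and reweights the rest. The best stopping design depends on the law of the time-to-event, which is what the evaluation sets out to measure. We determine the cost of learning the design from the same hard budget that pays for the evaluation. For a horizon of $M$ turns and a budget of $B$ turns, every unbiased procedure that estimates the event rate from event indicators has variance at least $V/B$, where $V$ is an explicit functional of the unknown law. The price of not knowing this law is governed by $\kappa=BV/M^2$. We give a procedure that needs no training data, never exceeds the budget, and is exactly unbiased. For $\kappa\ge1$, its variance is within a factor $1+O(\kappa^{-1/3})$ of $V/B$, and this order is optimal. For $\kappa<1$, a factor of order $r(\kappa)$ is attainable if and only if $\int_0^1 d\kappa/(\kappa r(\kappa))<\infty$. We also compete with the best of $K$ arbitrary history-dependent policies, with a remainder that is optimal for large budgets and rich classes. All bounds hold in finite samples, with constants independent of the horizon.

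## 1 Introduction

A jailbreak or a completed task may appear only after many turns of interaction, and every turn must be paid for. An evaluator can save budget by stopping trajectories at random and correcting for the censoring. The savings can be large. If all events occur early, almost no trajectory needs to reach the horizon. If a few occur late, the same design has a large variance.

Davidov et al. [2] optimize static censoring under an expected budget, and DAPRO [3] makes the censoring depend on the history. HARP, by Feldman and Romano [1], enforces a hard budget while keeping metric estimates unbiased. These methods rely on a model trained outside the budget. In [1], that model uses 4,000 trajectories of up to 200 turns, whereas the evaluation itself receives at most 40,000 turns. HARP's allocation rule is heuristic, and its variance is not compared with the best attainable. We ask how close an evaluator can come to the best design when one budget must pay both for finding the design and for using it.

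The difficulty is that late turns are expensive to reach and late events may be rare. A pilot that sees no late event cannot rule out a hazard that would dominate the variance. In addition, there are $M$ unknown hazards, and they determine the costs as well as the variances.

Optimal randomized truncation with known costs and variances is well understood [4, 5]. The closest adaptive work is by Poiani et al. [6], who learn truncation schedules in reinforcement learning and match the best schedule up to a constant factor and lower-order terms. For stratified sampling with unit costs, Carpentier and Munos [7, 8] obtain a cube-root relative regret, up to logarithms. Our benchmark is the best among all unbiased adaptive procedures, and we determine the price of learning at both large and small budgets.

### 1.1 Our contribution

We introduce *Learned At-Risk caps for Kaplan–Meier* (LARK) and prove the following.

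- **Instance optimality without a model.** LARK is exactly unbiased under a hard budget. For $\kappa\ge1$, its variance is at most $1+C\kappa^{-1/3}$ times that of any unbiased procedure with the same observations, including one tailored to the true law. Learning $M$ hazards costs no factor depending on $M$.
- **An integral test at small budgets.** For $\kappa<1$, we characterize the attainable variance ratios up to constants. The ratio $\log(1/\kappa)$ is impossible, while $\log(1/\kappa)(\log\log(1/\kappa))^2$ is attainable.
- **History-dependent allocation.** A second procedure competes with any finite catalogue of continuation rules and prediction models, with leading constant one and logarithmic dependence on the size of the catalogue.
- **Lower bounds.** The cube-root remainders are necessary for every unbiased procedure, whatever its estimator and order of acquisition.

## 2 Background

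**Pay-per-turn evaluation.** Trajectories are i.i.d. with law $P$, and $T\ge1$ is the first turn at which the event occurs. A trajectory ends at turn $\min(T,M)$. We estimate $\mu=P(T\le M)$. A fixed benchmark is covered by drawing its prompts uniformly with replacement.

A *procedure* repeatedly buys the next turn of a new or unfinished trajectory and then reports $\widehat\mu$. It may randomize, pause, and resume. It has *hard budget* $B$ if it always buys at most $B$ turns. It is *unbiased* if $\mathbb E_P\widehat\mu=\mu$ for every $P$. In the *event-time model*, a turn reveals only whether the event occurred.

Throughout, $C$ denotes a universal constant that may change between occurrences.

**The oracle design.** For $0\le t\le M$, put
$$
S_t=P(T>t),\quad S=S_M,\quad F_t=S_t-S,\quad c_t=\sum_{u=1}^tS_{u-1},\quad \beta_t=\frac{SF_t}{S_t},
$$
with $0/0=0$. Here $c_t$ is the expected cost of following a trajectory through turn $t$. The number $\beta_t$ is the expected conditional variance of $\mathbf 1\{T\le M\}$ that then remains. Let $v_t=\beta_{t-1}-\beta_t\ge0$, and define
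$$
V=V(P)=\min_{\rho}\Big(\sum_{t=1}^M\frac{v_t}{\rho_t}\Big)\Big(\sum_{t=1}^M\rho_tS_{t-1}\Big),\qquad \kappa=\frac{BV}{M^2}. \tag{1}
$$
The minimum is over nonincreasing $\rho\ge0$ that are positive wherever $v_t>0$.

As in [5], a convex hull solves (1). Let $-(\rho^*_t)^2$ be the slope on $[c_{t-1},c_t]$ of the greatest convex minorant of the points $(c_t,\beta_t)$. If $S=0$, set $\rho^*=0$. Then $V=Q^2$, where $Q=\sum_t\rho^*_tS_{t-1}$ (Lemma 1).

For example, suppose half the trajectories have $T=1$ and the rest have no event. Then $V=1/4$, whereas complete runs have variance times cost equal to $(M+1)/8$.

**History-dependent policies.** In the *general model*, drawing a prompt is free and each turn reveals an arbitrary history. The target is $\mu=\mathbb EA$ for any metric $A\in[0,1]$ of the finished trajectory. Examples are the event indicator, the normalized restricted event time, and the miscoverage of a fixed predictive bound.

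Write $\tau=\min(T,M)$. A *policy* $\pi$ specifies reach probabilities $1=\rho_0\ge\rho_1\ge\dots\ge\rho_\tau>0$, with $\rho_t$ known before turn $t$. It also specifies predictions $m_t\in[0,1]$, known after turn $t$, with $m_\tau=A$. Turn $t$ is bought with conditional probability $\rho_t/\rho_{t-1}$. If $R_t$ indicates that it is bought, the augmented estimate of [1, 3] is
$$
\widehat A=m_0+\sum_{t=1}^{\tau}\frac{R_t}{\rho_t}(m_t-m_{t-1}).
$$
It is unbiased. Let $\sigma^2(\pi)$ be its variance and $c(\pi)$ its expected cost. With expected budget $B$, the policy attains variance $\sigma^2(\pi)c(\pi)/B$. A DAPRO policy is of this form, as is HARP's rule at a fixed multiplier with independent commitments.

## 3 Proposed Method and Theory

### 3.1 At-risk caps

We control the number of trajectories that run at each turn. Given positive integer caps $y_1,\dots,y_M$, start $y_1$ trajectories and advance them together. If more than $y_t$ are event-free before turn $t$, keep a uniformly random $y_t$ of them. Let $Y_t$ be the number that run turn $t$, and $D_t$ the number of events at that turn. Report the Kaplan–Meier estimate [9]
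$$
\widehat\mu=1-\prod_{t:Y_t>0}(1-D_t/Y_t). \tag{2}
$$
This costs at most $\sum_ty_t$ turns, so the hard budget requires no cost forecast. Lemma 2 shows that the variance is essentially at most
$$
G(y)=\sum_{t=1}^Mv_t\max_{u\le t}\frac{S_{u-1}}{y_u}.
$$
For a budget $b$, the oracle caps are
$$
y_t(P,b)=b\,\rho^*_tS_{t-1}/Q,
$$
which we set to zero when $Q=0$.

### 3.2 Pilot, floor, and hedge

LARK computes the oracle caps for the empirical law of a pilot and adds two safeguards. A constant floor protects against late hazards that the pilot missed. A hedge spreads further budget over the dyadic time scales.

Call $r:(0,1]\to[1,\infty)$ a *profile* if it is nonincreasing. Call it *admissible* if also
$$
\int_0^1\frac{d\kappa}{\kappa\,r(\kappa)}<\infty. \tag{3}
$$
Given an admissible profile, define probability weights on $k=0,1,\dots$ by
$$
w_k\propto\frac1{r(2^{-(k/2-1)_+})}+2^{-k/2}+\frac{\mathbf 1\{2^k\le M\}}{1+\log_2M}. \tag{4}
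$$
They are nonincreasing, and by (3) their normalizer is bounded in terms of $r$ alone. Let $k(t)$ be the index with $M2^{-k-1}<t\le M2^{-k}$.

**Algorithm 1 (LARK).** Assume $B\ge72M$. Let $n_{\max}$ be the largest of $9,18,36,\dots$ that is at most $B/(8M)$.

1. *Size the pilot.* For $n=9,18,\dots$, stop if $n=n_{\max}$. Otherwise run $n$ fresh complete trajectories, and stop if their empirical law $\widehat P$ satisfies $n^3M\,V(\widehat P)\ge B^2$.
2. *Run the pilot.* For the chosen $n$, let $\widehat P$ be the empirical law of $n$ fresh complete trajectories.
3. *Set the caps.* With $b=B-6nM$, put
$$y_t=\big\lceil y_t(\widehat P,b)+n+n2^{k(t)}w_{k(t)}\big\rceil.$$
4. *Estimate.* Run fresh trajectories under these caps and return (2).

### 3.3 Variance guarantees

We first identify the benchmark.

**Theorem 1 (Oracle variance).** *In the event-time model, every unbiased procedure with hard budget $B$ satisfies $\operatorname{Var}_P(\widehat\mu)\ge V(P)/B$ for every $P$. Conversely, for each $P$ and $B\ge72M$, some such procedure has variance at most $(1+C(M/B)^{1/3})V(P)/B$ under $P$.*

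The proof is in Appendix B. The procedure in the converse is built from $P$. Our main result removes this knowledge.

**Theorem 2 (Learning the hazard).** *LARK is unbiased and has hard budget $B$. For every $P$,*
$$
\operatorname{Var}_P(\widehat\mu)\le\frac VB\times
\begin{cases}
1+C\kappa^{-1/3},&\kappa\ge1,\\[2pt]
C_r\min\{r(\kappa),\log(2M)\},&0<\kappa<1,
\end{cases}
$$
*where $C_r$ depends only on $r$. If $\kappa=0$, the variance is zero.*

See Appendix C for the proof. The transition occurs where the oracle's standard error $\sqrt{V/B}$ equals $M/B$. The latter is the scale of the smallest late-event probability that the budget can detect.

**Theorem 3 (Learning a history-dependent policy).** *In the general model, let $\Pi$ be a catalogue of $K$ policies, let $B\ge\max(M,2)$, and put $d=\log(KB^4)$. There is an unbiased procedure with hard budget $B$ and the following guarantee. For every $P$ under which each policy has $c(\pi)\ge1$,*
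$$
\operatorname{Var}_P(\widehat\mu)\le\frac{V_\Pi}B+C\,d^{1/3}\Big(\frac{MV_\Pi}{B^2}\Big)^{2/3}+C\,\frac{dM^2}{B^2},
\qquad V_\Pi=\min_{\pi\in\Pi}\sigma^2(\pi)c(\pi).
$$

With $\kappa_\Pi=BV_\Pi/M^2$, the variance ratio is at most $1+C(d/\kappa_\Pi)^{1/3}+Cd/\kappa_\Pi$. No model in the catalogue needs to be correct, and the bound does not depend on the smallest reach probability. Appendix D gives the procedure and the proof.

### 3.4 Lower bounds

**Theorem 4 (The price of learning).**

*(a) Let $M\ge2$ and $d\ge1$ be integers, and let $B\ge64dM^2$. There is a catalogue of $2^d$ policies such that every unbiased procedure with hard budget $B$ satisfies*
$$
\operatorname{Var}_P(\widehat\mu)\ge\frac{V_\Pi}B+\frac{2^{-11}}B\Big(\frac{dM^2}B\Big)^{1/3}
$$
*for some $P$ with $3/16\le V_\Pi\le3/2$. For $d=1$, the same holds in the event-time model with $V(P)$ in place of $V_\Pi$.*

*(b) Let $r$ be a profile, $M=2^J$, and $B\ge M$. Suppose a procedure with hard budget $B$ in the event-time model, unbiased or not, has mean squared error at most $r(\min(\kappa,1))V/B$ whenever $V>0$. Then*
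$$
\sum_{i=0}^J\frac1{r(4^{-i}/32)}\le342.
$$

*(c) Let $K\le M$ and $B\ge KM$. There is a catalogue of $K$ policies such that every procedure with hard budget $B$ has mean squared error at least $M^2/(342B^2)$ for some $P$ with $V_\Pi/B\le M^2/(2KB^2)$.*

The proof is in Appendix E. Part (a) matches the remainder in Theorem 2. It also matches Theorem 3 when $K\ge B$ and $\kappa_\Pi\ge C\log K$.

Letting $J\to\infty$ in (b) shows that a profile attainable for every horizon must satisfy (3). Theorem 2 gives the converse up to a constant. Taking $r$ constant shows that the worst-case ratio at horizon $M$ is $\Theta(\log(2M))$.

Part (c) shows that this logarithmic behavior does not extend to general catalogues.

## 4 Discussion

A separate training budget is unnecessary for first-order efficiency. Once $\kappa$ is large, a pilot using a fraction of order $\kappa^{-1/3}$ of the budget suffices, and exact unbiasedness and the hard constraint are both retained. When $\kappa$ is small, late hazards cannot be learned, and the evaluator must spread the budget across time scales.

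Our results have limitations. The constants are not optimized, and we report no experiments. We sample with replacement and therefore gain no finite-population correction. We treat a fixed metric, not the selection of a calibrated predictive bound. Theorem 3 searches the catalogue exhaustively, and we have not shown that the factor $d$ in its last term is necessary.

## References

[1] S. Feldman and Y. Romano. Dynamic budget allocation for LLM evaluation under hard resource constraints. arXiv:2610.07362, 2026.

[2] H. Davidov, S. Feldman, G. Freidkin, and Y. Romano. Calibrated predictive lower bounds on time-to-unsafe-sampling in LLMs. *AISTATS*, 2026.

[3] S. Feldman and Y. Romano. Spend where it counts: Dynamic budget allocation for multi-turn LLM evaluation. arXiv:2605.06605, 2026.

[4] C.-H. Rhee and P. W. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 2015.

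[5] N. Kahalé. Randomized dimension reduction for Monte Carlo simulations. *Management Science*, 2020.

[6] R. Poiani, N. Nobili, A. M. Metelli, and M. Restelli. Truncating trajectories in Monte Carlo policy evaluation: An adaptive approach. *NeurIPS*, 2023.

[7] A. Carpentier and R. Munos. Finite-time analysis of stratified sampling for Monte Carlo. *NeurIPS*, 2011.

[8] A. Carpentier and R. Munos. Minimax number of strata for online stratified sampling given noisy samples. *ALT*, 2012.

[9] E. L. Kaplan and P. Meier. Nonparametric estimation from incomplete observations. *JASA*, 1958.

[10] J. Wolfowitz. The efficiency of sequential estimates and Wald's equation for sequential processes. *Annals of Mathematical Statistics*, 1947.

[11] J. Li and D. Simchi-Levi. Semiparametric efficiency in sequential experiments: Characterization and design via average propensity. arXiv:2606.31190, 2026.

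[12] Y. Cheng et al. Cost-efficient LLM evaluation: A framework for narrow confidence intervals under fixed budgets. arXiv:2609.29140, 2026.

[13] Beyond first-success stopping: Unbiased estimation of pass@k curves. arXiv:2612.50708.

[14] M. Luby, A. Sinclair, and D. Zuckerman. Optimal speedup of Las Vegas algorithms. *Information Processing Letters*, 1993.

[15] P. K. Pathak. Unbiased estimation in fixed cost sequential sampling schemes. *Annals of Statistics*, 1976.

[16] P. W. Glynn and P. Heidelberger. Bias properties of budget constrained simulations. *Operations Research*, 1990.

[17] O. Catoni. Challenging the empirical mean and empirical variance: A deviation study. *Annales de l'IHP Probabilités et Statistiques*, 2012.

[18] O. Sakhi, I. Aouali, P. Alquier, and N. Chopin. Logarithmic smoothing for pessimistic off-policy evaluation, selection and learning. *NeurIPS*, 2024.

## Appendix A. Additional Related Work

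The lower bound in Theorem 1 applies the sequential Cramér–Rao argument [10], which Li and Simchi-Levi [11] use for adaptive experiments. Cheng et al. [12] prove a worst-case hard-budget lower bound by placing all events late. The work [13] optimizes unbiased randomized stopping for pass@k offline, using a prior.

Our hedge resembles the universal restart schedule of [14]. The construction in Theorem 4(a) follows the idea of hard-to-detect strata in [8], with an additional step that covers arbitrary unbiased estimators. Appendix D uses the exchangeability of budget-stopped samples [15, 16] and logarithmically smoothed means [17, 18].

## Appendix B. The Oracle and Capped Kaplan–Meier

If $S=0$, then $V=0$ and (2) equals one almost surely. We therefore assume that the true law has $S>0$ in Appendices B and C. With $h_t=P(T=t\mid T\ge t)$, we have $v_t=S^2h_t/S_t$.

### B.1 The oracle design

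For nonincreasing $\rho\ge0$, let $\ell_\rho(s)=\#\{t:\rho_t\ge s\}$. Fubini's theorem gives, for $s_0\ge0$,
$$
\sum_t\rho_tS_{t-1}=\int_0^\infty c_{\ell_\rho(s)}\,ds,\qquad
\sum_t\frac{v_t}{\max(\rho_t,s_0)}=\int_{s_0}^\infty\beta_{\ell_\rho(s)}\frac{ds}{s^2}. \tag{5}
$$

**Lemma 1.** *Let $H(s)=\min_{0\le t\le M}(s^2c_t+\beta_t)$.*

1. *The index $\ell_{\rho^*}(s)$ attains $H(s)$. Moreover,*
$$\sum_t\frac{v_t}{\rho_t^*}=Q,\qquad \sum_t\frac{v_t}{(\rho^*_t)^2}\le M,\qquad \int_0^\infty H(s)\frac{ds}{s^2}=2Q,\qquad V=Q^2.$$
2. *We have $\beta_0\le\sum_tv_tc_t\le V\le SM$.*
3. *For all positive $y$, we have $G(y)\sum_ty_t\ge V$.*

*Proof.* The index $\ell_{\rho^*}(s)$ is a vertex of the minorant at which the slope passes $-s^2$, so it attains $H(s)$. On each maximal block where $\rho^*$ is constant, $\sum v_t=(\rho^*)^2\sum S_{t-1}$. This gives the two sums, and (5) then gives the integral.

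For any feasible $\rho$ and any $\lambda>0$, applying (5) to $\lambda\rho$ gives
$$\lambda^{-1}\sum_t v_t/\rho_t+\lambda\sum_t\rho_tS_{t-1}\ge2Q.$$
Minimizing over $\lambda$ shows that the product in (1) is at least $Q^2$. The design $\rho^*$ attains this value.

For the lower bounds in part 2, use $c_t\ge1$ and $\rho_tc_t\le\sum_u\rho_uS_{u-1}$. For the upper bound, take $\rho\equiv1$. For part 3, take $\rho_t=\min_{u\le t}y_u/S_{u-1}$. ∎

### B.2 The variance under caps

**Lemma 2.** *The estimate (2) is unbiased. If every cap is at least $n\ge9$, then $\operatorname{Var}(\widehat\mu)\le(1+8/\sqrt n)\,G(y)$.*

*Proof.* Let $\bar S_t$ be the product in (2) through turn $t$, and put $Z_t=\bar S_t/S_t$. Let $N_t=Y_t-D_t$, with $N_0=y_1$. Given the past, $N_t$ is binomial with parameters $Y_t$ and $1-h_t$. Also, $Y_t=0$ only if $\bar S_{t-1}=0$. Hence $Z$ is a martingale with $Z_0=1$, which proves unbiasedness.

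Put $W_t=\bar S_{t-1}/Y_t$. Summing the conditional variances of $SZ_t$ gives
$$
\operatorname{Var}(\widehat\mu)=\sum_tv_t\,\mathbb E[Z_{t-1}W_t].
$$
We have $W_1=1/y_1$. While some trajectory survives, $W$ changes only at a turn $u$ where survivors are dropped. At such a turn, $N_{u-1}\ge n$ and $W_u=Z_{u-1}S_{u-1}/y_u$. Therefore
$$
W_t\le Z^*_{t-1}\max_{u\le t}\frac{S_{u-1}}{y_u},\qquad Z_t^*=\max\{Z_u:u\le t,\ N_u\ge n\}.
$$

Let $j=\lfloor\sqrt n\rfloor\ge3$ and $\psi(N)=N(N-1)\cdots(N-j+1)/N^j$, with $\psi(0)=0$. This function is nondecreasing on the nonnegative integers, and $\psi(n)\ge1-j^2/(2n)\ge1/2$. The binomial factorial moments give
$$
\mathbb E[Z_t^j\psi(N_t)\mid\text{past}]=Z_{t-1}^j\psi(Y_t)\le Z_{t-1}^j\psi(N_{t-1}).
$$
For $z\ge1$, let $U$ be the first $u$ with $Z_u>z$ and $N_u\ge n$. Optional stopping, first for $Z$ and then for this supermartingale, yields
$$
\mathbb E[Z_{t-1};Z^*_{t-1}>z]=\mathbb E[Z_U;U<t]\le2z^{1-j}.
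$$
Integrating over $z$ gives $\mathbb E[Z_{t-1}Z^*_{t-1}]\le1+2/(j-2)\le1+8/\sqrt n$. ∎

### B.3 Proof of Theorem 1

For an arbitrary procedure, let $Y_t$ count its purchases of a $t$-th turn, and let $D_t$ count the events among them. Given the procedure's random seed, a transcript has probability $\prod_th_t^{D_t}(1-h_t)^{Y_t-D_t}$. Thus $\mathbb E\widehat\mu$ is a polynomial in the hazards.

Put $\Sigma_t=D_t-h_tY_t$. When $h_t>0$, differentiating $\mathbb E\widehat\mu=1-\prod_u(1-h_u)$ in $h_t$ gives $\operatorname{Cov}(\widehat\mu,\Sigma_t)=h_tS$. In particular, $\mathbb EY_t>0$.

The $\Sigma_t$ are sums of martingale differences over disjoint sets of purchases. They are therefore centered and orthogonal, with $\mathbb E\Sigma_t^2=h_t(1-h_t)\mathbb EY_t$. With $\rho_t=\mathbb EY_t/S_{t-1}$, Bessel's inequality gives
$$
\operatorname{Var}(\widehat\mu)\ge\sum_t\frac{h_tS^2}{(1-h_t)\mathbb EY_t}=\sum_t\frac{v_t}{\rho_t}.
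$$
Since $Y_{t+1}\le Y_t-D_t$, the sequence $\rho$ is nonincreasing. Also $\sum_t\rho_tS_{t-1}\le B$. The lower bound follows from (1).

For the converse, take $n=\lceil(B/M)^{2/3}\rceil$, $b=B-(n+1)M\ge B/2$, and caps $\lceil y_t(P,b)+n\rceil$. Then $G(y)\le V/b$, and Lemma 2 applies. ∎

## Appendix C. Proof of Theorem 2

### C.1 Caps computed from the wrong law

**Lemma 3.** *Suppose a second law $P'$ satisfies $S_t\le2S'_t+\eta$ and $F_t\le2F_t'+\eta$ for all $t$. Then, for all $b,f>0$,*
$$
G\big(y(P',b)+f\big)\le\frac{8V(P')}b+\frac{2\eta}f,\qquad V(P)\le16V(P')+4M\eta.
$$

*Proof.* Since $\frac12\min(S,F_t)\le\beta_t\le\min(S,F_t)$, we have
$$
\beta_t\le4\beta'_t+\eta. \tag{6}
$$
Write $y_t(P',b)=z_tS'_{t-1}$, where $z_t=b\rho^{*\prime}_t/Q'$, or $z_t=0$ if $Q'=0$. The sequence $g_t=\min(2/z_t,1/f)$ is nondecreasing, and
$$
\frac{S_{u-1}}{z_uS'_{u-1}+f}\le g_u+\frac\eta f.
$$
With $g_0=0$, summation by parts and (6) give
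$$
\sum_tv_tg_t=\sum_t\beta_{t-1}(g_t-g_{t-1})\le4\sum_tv'_tg_t+\frac\eta f\le\frac{8V(P')}b+\frac\eta f.
$$
As $\sum_tv_t\le1$, the first claim follows. For the second, take $b=Mf$ and use part 3 of Lemma 1. ∎

### C.2 The pilot

Let $\widehat P$ be the empirical law of $n$ complete trajectories. Hats denote quantities computed from $\widehat P$.

**Lemma 4.** *Let $g_j=\omega(T)\mathbf 1\{T\in I_j\}$, where $0\le\omega\le1$ and the sets $I_j$ increase. For each $\delta\in(0,1]$, there is a random $\zeta\ge0$ with $\mathbb P(\zeta>x)\le4e^{-x}$ such that*
$$
|\widehat Pg_j-Pg_j|\le\delta\,Pg_j+\frac{\zeta}{\delta n}\quad\text{for all }j.
$$

*Proof.* First let the sample size be Poisson with mean $n$. The sums $\Gamma_j=\sum_ig_j(T_i)$ then have independent increments. Since $e^x-1-x\le x^2$ for $|x|\le1$, each of the two processes
$$\exp\{\pm\delta(\Gamma_j-nPg_j)-\delta^2nPg_j\}$$
is a supermartingale. By Ville's inequality, each exceeds $e^x$ with probability at most $e^{-x}$.

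The first crossing event is increasing in the sample, and the second is decreasing. A Poisson variable with integer mean $n$ has median $n$. Passing to exactly $n$ samples therefore at most doubles each probability. ∎

Apply Lemma 4 with $\delta=1/2$ to the families $\{T>t\}$ and $\{t<T\le M\}$. We obtain $\xi\ge0$ with $\mathbb P(\xi>x)\le8e^{-x/4}$ such that the hypothesis of Lemma 3 holds between $P$ and $\widehat P$, in both directions, with $\eta=\xi/n$. In particular,
$$
V\le16\widehat V+4M\xi/n,\qquad \widehat V\le16V+4M\xi/n. \tag{7}
$$
In expectation, the second additive term can be removed.

**Lemma 5.** *We have $\mathbb E\widehat V\le4V$. Consequently, for all $b,f>0$,*
$$
\mathbb E\,G\big(y(\widehat P,b)+f\big)\le\frac{32V}b+\frac C{nf}. \tag{8}
$$

*Proof.* Fix a positive nonincreasing $\rho$. Let $\Delta_t=1/\rho_t-1/\rho_{t-1}$, with $1/\rho_0=0$. Use $\rho_u\mathbf 1\{\widehat\beta_{u-1}>0\}$ as a design for $\widehat P$. This gives
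$$
\widehat V\le\sum_{t,u}\Delta_t\rho_u\,\widehat\beta_{t-1}\widehat S_{u-1}\mathbf 1\{\widehat\beta_{u-1}>0\}.
$$
If $\widehat\beta_{u-1}>0$, at least two pilot trajectories survive turn $u-1$. Hence, for every $i$,
$$
\widehat S_{u-1}\mathbf 1\{\widehat\beta_{u-1}>0\}\le\frac2n\#\{j\ne i:T_j\ge u\}.
$$
Let $E$ be the less likely under $P$ of the events $\{T>M\}$ and $\{t\le T\le M\}$. Then $\widehat\beta_{t-1}\le n^{-1}\sum_i\mathbf 1\{T_i\in E\}$ and $P(E)\le2\beta_{t-1}$. By independence, the $(t,u)$ summand has expectation at most $4\Delta_t\rho_u\beta_{t-1}S_{u-1}$.

Sum over $t,u$ and take the infimum over $\rho$. Inequality (8) now follows from Lemma 3. ∎

### C.3 Leading constant one

**Lemma 6.** *If $b\ge nM$, then*
$$
\mathbb E\,G\big(y(\widehat P,b)+n\big)\le\frac Vb+C\Big(\frac{VMn}{b^2}+\frac1{n^2}\Big).
$$

*Proof.* If $V/b\le n^{-2}$, use (8). Otherwise $\gamma:=\sqrt{M/(nV)}\le1$. We may ignore terms of order $\gamma V/b$, since this is the geometric mean of $VMn/b^2$ and $n^{-2}$. Write $G$ for the random variable on the left.

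*Step 1: a good event.* Let $\varepsilon=\max_t|\widehat S_t/S_t-1|$. Lemma 1 gives $nS\ge\gamma^{-2}$, so Lemma 4 with $\delta=\gamma$ gives $\|\varepsilon\|_2\le C\gamma$. The event
$$\mathcal E=\{\varepsilon\le1/2,\ \xi\le1/(8\gamma^2)\}$$
therefore fails with probability at most $C\gamma^2$.

Lemma 3 and (7) give $G\le C(1+\xi)V/b$ everywhere. By Cauchy–Schwarz, $\mathbb E[G;\mathcal E^c]\le C\gamma V/b$. We now work on $\mathcal E$, where (7) gives $\widehat Q\ge Q/6$.

*Step 2: separation over levels.* Put $s_0=nQ/(6b)$, $\ell(s)=\ell_{\rho^*}(s)$, and $\widehat\ell(s)=\ell_{\widehat\rho^*}(s)$. The caps satisfy
$$
\frac{y_u(\widehat P,b)+n}{S_{u-1}}\ge\frac{(1-\varepsilon)b}{\widehat Q}\max(\widehat\rho^*_u,s_0).
$$
By (5),
$$
G\le\frac{\widehat Q}{(1-\varepsilon)b}\int_{s_0}^\infty\beta_{\widehat\ell(s)}\frac{ds}{s^2},\qquad
\widehat Q\le(1+\varepsilon)\Big(Ms_0+\int_{s_0}^\infty c_{\widehat\ell(s)}\,ds\Big).
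$$
Define the excess $e_s(t)=s^2c_t+\beta_t-H(s)\ge0$. The arithmetic–geometric mean inequality and Lemma 1 give
$$
G\le\frac{1+\varepsilon}{(1-\varepsilon)b}\Big(Q+\frac{Ms_0}2+\frac12\int_{s_0}^\infty e_s(\widehat\ell(s))\frac{ds}{s^2}\Big)^2. \tag{9}
$$

*Step 3: the excess at one level.* Fix $s\ge s_0$ and abbreviate $\ell=\ell(s)$, $\widehat\ell=\widehat\ell(s)$. We have $v_t=\omega_tP(T=t)$ with $\omega_t=S^2/(S_tS_{t-1})\le1$. Set
$$\widetilde\beta_t=\sum_{t<u\le M}\omega_u\widehat P(T=u).$$
On $\mathcal E$, the quantities $s^2c_t+\widetilde\beta_t$ and $s^2\widehat c_t+\widehat\beta_t$ agree within a factor $1+C\varepsilon$. The index $\widehat\ell$ minimizes the latter. Using (6) with the laws interchanged,
$$
(s^2c_{\widehat\ell}+\widetilde\beta_{\widehat\ell})-(s^2c_\ell+\widetilde\beta_\ell)\le C\varepsilon(s^2\widehat c_\ell+\widehat\beta_\ell)\le C\varepsilon H(s)+C\xi/n.
$$
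Put $\delta=\delta(s)=\frac14\sqrt{s_0/s}$. Apply Lemma 4, with weights $\omega$, to the intervals growing to the right and to the left of the deterministic index $\ell$. We obtain $\xi_s\ge0$ with $\|\xi_s\|_2\le C$ such that
$$
e_s(\widehat\ell)\le C\varepsilon H(s)+\frac{C\xi}n+\delta|\beta_{\widehat\ell}-\beta_\ell|+\frac{\xi_s}{\delta n}. \tag{10}
$$

We absorb the third term by perturbing the level. Let $s^\pm=s/\sqrt{1\mp2\delta}$. The index $\ell(s^\pm)$ minimizes $e_s(t)\mp2\delta\beta_t$. Since $e_s\ge0$, every $t$ satisfies
$$
2\delta(\beta_t-\beta_{\ell(s^+)})\le e_s(t),\qquad2\delta(\beta_{\ell(s^-)}-\beta_t)\le e_s(t).
$$
Also $\beta_{\ell(s^-)}\le\beta_\ell\le\beta_{\ell(s^+)}$. Hence $\delta|\beta_t-\beta_\ell|\le\frac12e_s(t)+\delta\Lambda(s)$, where
$$
\Lambda(s)=\beta_{\ell(s^+)}-\beta_{\ell(s^-)}=\sum_tv_t\mathbf 1\{s^-\le\rho_t^*<s^+\}.
$$
Substituting in (10) gives
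$$
e_s(\widehat\ell)\le C\varepsilon H(s)+2\delta\Lambda(s)+\frac{C(\xi+\xi_s)}{\delta n}.
$$

*Step 4: integration.* If $s^-\le\rho_t^*<s^+$, then $s$ is within a factor of two of $\rho_t^*$, and $|s-\rho^*_t|\le C\sqrt{s_0\rho^*_t}$. Therefore
$$
\int_{s_0}^\infty\delta(s)\Lambda(s)\frac{ds}{s^2}\le Cs_0\sum_t\frac{v_t}{(\rho_t^*)^2}\le Cs_0M.
$$
Also $\int_{s_0}^\infty ds/(\delta(s)s^2)=8/s_0$. By Minkowski's inequality and (9), there is $\bar\xi\ge0$ with $\|\bar\xi\|_2\le C$ such that, on $\mathcal E$,
$$
G\le\frac Vb\Big(1+C\varepsilon+\frac{CMn}b+\bar\xi\,\frac b{n^2V}\Big)^2.
$$
Each of $\gamma$, $Mn/b$, and $b/(n^2V)$ is at most one. Taking expectations proves the lemma. ∎

### C.4 Completing the proof

**Budget and bias.** Steps 1 and 2 of LARK cost at most $3nM$. The caps sum to at most $b+2nM+M$, so the total is at most $B$. The estimate is unbiased conditionally on Steps 1 and 2. Its variance is therefore the expectation of its conditional variance. Note that $b\ge B/4\ge nM$. If $V=0$, then $G=0$, so assume $V>0$.

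**The pilot size.** Let $n_*=(B^2/(MV))^{1/3}=\kappa^{-1/3}B/M$. By Lemma 5 and Markov's inequality, Step 1 stops at a given $n<n_{\max}$ with probability at most $4(n/n_*)^3$. Summing over the doubling sequence gives
$$
\mathbb E\,n^{-2}\le C\big(n_*^{-2}+M^2/B^2\big). \tag{11}
$$

**The case $\kappa\ge1$.** Here $n_*\ge M/V\ge1$. If Step 1 continues past some $n\ge4n_*$, then $\widehat V<V/64$ at that size. By (7), this forces $\xi\ge3n/(16n_*)$. The exponential tail of $\xi$ yields $\mathbb En\le Cn_*$.

Since $V\le M$, we have $V/(B\sqrt n)\le\frac12(VMn/B^2+n^{-2})$. Lemmas 2 and 6 and (11) now give
$$
\operatorname{Var}(\widehat\mu)\le\frac VB+C\,\mathbb E\Big[\frac{VMn}{B^2}+\frac1{n^2}\Big]\le\frac VB(1+C\kappa^{-1/3}).
$$

**The case $\kappa<1$.** Now (11) gives $\mathbb En^{-2}\le CM^2/B^2$ and $\mathbb En^{-1}\le CM/B$. Let $J=2\lceil\log_2(1/\kappa)\rceil$. Split the maximum in $G$ according to whether $k(u)\le J$.

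If $k(u)\le J$, then $y_u\ge nMw_J/(2u)$. Also $uS_{u-1}\le c_t$ for $u\le t$. By part 2 of Lemma 1, these turns contribute at most $2V/(nMw_J)$. By (4), $1/w_J\le C_rr(\kappa)$.

If $k(u)>J$, the second term in (4) gives $y_u\ge y_u(\widehat P,b)+n/(C_r\kappa)$. By (8), these turns contribute at most $32V/b+C_r\kappa/n^2$ in expectation given $n$.

Averaging over $n$ and using $\kappa M^2/B^2=V/B$, Lemma 2 gives $\operatorname{Var}(\widehat\mu)\le C_rr(\kappa)V/B$. Finally, take instead $J=\lfloor\log_2M\rfloor$. The second class of turns is then empty, and $1/w_J\le C_r\log(2M)$. ∎

## Appendix D. Proof of Theorem 3

### D.1 Running one policy under a hard budget

With $R_0=1$, summation by parts gives
$$\widehat A-A=\sum_t\Big(\frac{R_t}{\rho_t}-\frac{R_{t-1}}{\rho_{t-1}}\Big)(A-m_{t-1}).$$
Given the trajectory, $R_t/\rho_t$ is a martingale with second moment $1/\rho_t$. Hence $\widehat A$ is unbiased, and
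$$
\sigma^2(\pi)=\operatorname{Var}(A)+\mathbb E\sum_{t=1}^\tau(A-m_{t-1})^2\Big(\frac1{\rho_t}-\frac1{\rho_{t-1}}\Big). \tag{12}
$$
The next lemma follows from the exchangeability argument of [15, 16].

**Lemma 7.** *Run a policy on fresh prompts until a run needs a turn beyond the budget $b\ge4M$, and discard that run. The average of the finished estimates is unbiased and has variance at most $\sigma^2(\pi)c(\pi)/(b-3M)$.*

*Proof.* Let $\nu\ge2$ runs finish. The event $\{\nu=j\}$ is invariant under permutations of the first $j$ runs. So the average has mean $\mathbb E\widehat A_1=\mu$, and the average of $\widehat A_i\widehat A_j$ over distinct finished runs has mean $\mu^2$. Subtracting the latter from the squared average shows that the variance is $\mathbb E[(\widehat A_1-\widehat A_2)^2/(2\nu)]$.

Let $\nu'\le\nu$ count the runs $3,4,\dots$ that finish within budget $b-2M$. It is independent of the first two runs. These $\nu'$ runs cost more than $b-3M$, and by the same symmetry their average cost has mean $c(\pi)$. Thus $\mathbb E[1/\nu']\le c(\pi)/(b-3M)$. ∎

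### D.2 Regularizing cost and variance together

A *candidate* is a policy in $\Pi$ together with an integer $1\le N\le B$. We represent it by $z_t=N\rho_t$. Let $A'$ be the metric of an independent trajectory, and put
$$
u(z)=\frac{(A-A')^2}{2z_0}+\sum_{t=1}^\tau(A-m_{t-1})^2\Big(\frac1{z_t}-\frac1{z_{t-1}}\Big),\qquad k(z)=\sum_{t=1}^\tau z_t.
$$
By (12), the policy $z/z_0$ has variance $z_0\mathbb Eu(z)$ and cost $\mathbb Ek(z)/z_0$.

Fix an integer $n\ge d$, and define
$$
L=\frac{n^2}d,\qquad\phi(z)=\frac{z+n}{1+z/L},\qquad\chi(x)=\frac x{1+x}.
$$
The map $\phi$ is nondecreasing and takes values in $[n,L]$. Applying it to each $z_t$ gives a new sequence $\phi z$ with the same predictions. We claim that
$$
n\,u(\phi z)\le\chi(n\,u(z))+\frac dn,\qquad
\frac{k(\phi z)}{ML}\le\chi\Big(\frac{k(z)}{ML}\Big)+\frac dn. \tag{13}
$$
The second inequality follows from $\phi(z)\le n+L\chi(z/L)$ and concavity of $\chi$, after padding the sum to $M$ terms with zeros.

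For the first, write $u(z)=\int_0^\infty e(x)\,dx$, where $e\in[0,1]$ is the step function with breakpoints $1/z_t$ given by the definition of $u$. On reciprocals, $\phi$ acts as $x\mapsto(x+1/L)/(1+nx)$. This map starts at $1/L$ and has derivative at most $(1+nx)^{-2}$, which is decreasing. Hence
$$
u(\phi z)\le\frac1L+\int_0^\infty\frac{e(x)\,dx}{(1+nx)^2}\le\frac1L+\int_0^{u(z)}\frac{dx}{(1+nx)^2},
$$
which proves (13).

From $n$ independent pairs of complete trajectories, compute
$$
\widehat u(z)=\frac1{n^2}\sum_{i=1}^n\log(1+nu_i(z)),\qquad
\widehat k(z)=\frac{ML}n\sum_{i=1}^n\log\Big(1+\frac{k_i(z)}{ML}\Big).
$$
For $X\ge0$, we have $\mathbb E(1+X)\le e^{\mathbb EX}$ and $\mathbb E(1+X)^{-1}\le e^{-\mathbb E\chi(X)}$. By Markov's inequality, each side of
$$
\mathbb E\chi(X)-\frac dn\le\frac1n\sum_i\log(1+X_i)\le\mathbb EX+\frac dn
$$
fails with probability at most $e^{-d}$. Combining this with (13), outside an event of probability $4e^{-d}$,
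$$
\begin{aligned}
\mathbb Eu(\phi z)&\le\widehat u(z)+2d/n^2,&\qquad\widehat u(z)&\le\mathbb Eu(z)+d/n^2,\\
\mathbb Ek(\phi z)&\le\widehat k(z)+2Mn,&\widehat k(z)&\le\mathbb Ek(z)+Mn.
\end{aligned}\tag{14}
$$

### D.3 The procedure and its variance

Run stages of sizes $n=\lceil d\rceil,2\lceil d\rceil,4\lceil d\rceil,\dots$ while $n\le B/(16M)$. Each stage uses $n$ fresh pairs. Let $\widehat z_n$ minimize $\widehat u$ over the candidates with $\widehat k\le B+2Mn$, and call the minimum $\widehat u_n$. The stage *passes* if such a candidate exists and
$$\widehat u_n\le\frac{dB}{Mn^3}.$$
Stop at the first failure.

If $n$ is the last passing stage, at most $8Mn$ turns have been spent. Run the policy given by $\phi\widehat z_n$ with budget $B-8Mn$, as in Lemma 7. If no stage passes, average $\lfloor B'/M\rfloor$ fresh complete trajectories, where $B'$ is the remaining budget. In both cases, the hard budget holds and the estimate is conditionally unbiased.

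There are at most $KB$ candidates and $B$ stages. Thus (14) holds throughout, except with probability $4B^{-2}$. Since $n\le\phi\le L$, the conditional variance is always at most one. The exceptional event therefore contributes at most $4B^{-2}$, and we now assume (14).

Put $v_*=V_\Pi/B$. The best policy, with $N=\lceil B/c(\pi)\rceil\le B$, has $\mathbb Eu\le v_*$ and $\mathbb Ek\le B+M$. It is feasible at every stage, so $\widehat u_n\le v_*+d/n^2$. At the last passing stage, Lemma 7 bounds the conditional variance by
$$
\Big(\widehat u_n+\frac{2d}{n^2}\Big)\frac{B+4Mn}{B-11Mn}
\le\Big(\widehat u_n+\frac{2d}{n^2}\Big)\Big(1+\frac{48Mn}B\Big)\le v_*+\frac{57d}{n^2}.
$$

It remains to bound $d/n^2$. If a stage $n'$ fails, then $dB/(Mn'^3)<v_*+d/n'^2$. Since $n'\le B/(16M)$, this implies
$$
d/n'^2\le Cd^{1/3}(Mv_*/B)^{2/3}. \tag{15}
$$
There are four cases.

- If a stage other than the first fails, then $n=n'/2$, and (15) applies.
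- If the first stage fails, the variance is at most $M/B\le d/n'^2$, and (15) applies again.
- If every stage passes, then $n>B/(32M)$, so $d/n^2\le CdM^2/B^2$.
- If there is no stage, then $B<16M\lceil d\rceil$, and the variance is at most $M/B\le CdM^2/B^2$. ∎

## Appendix E. Proof of Theorem 4

In this appendix $A=\mathbf 1\{T\le M\}$, and $Y_t,D_t$ are as in Appendix B.3.

### E.1 Large budgets

Set
$$
h=16(d^2M/B^2)^{1/3},\qquad q=\sqrt{hM},\qquad p=2^{-13}.
$$
The assumptions give $q\le1$, $h\le1/2$, and $h\le q$.

Each prompt shows a uniform label $g\in\{1,\dots,d\}$. For $a\in\{0,1\}^d$, define $P_a$ as follows. With probability $1/2$, $T=1$. Otherwise, $T=M$ with probability $a_gh$, and there is no event in the remaining case. With $\bar a=d^{-1}\sum_ga_g$, the target is $\mu=(1+\bar ah)/2$. Give the $a_g$ independent Bernoulli$(p)$ priors.

**The catalogue.** Policy $\pi_a$ always buys the first turn and predicts zero until the trajectory ends. It follows a survivor to the horizon with probability $q/M$ if $a_g=1$, and with probability $pq/M$ otherwise. Under $P_a$, (12) gives
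$$
\frac3{16}\le\operatorname{Var}(A)\le V_\Pi\le\Big(\frac14+\frac{\bar aq}2\Big)\Big(1+\frac{(\bar a+p)q}2\Big)\le\frac32.
$$
The prior mean of $V_\Pi$ is thus at most $1/4+2pq$. When $d=1$, the label carries no information. The same bounds then hold for $V(P_a)$, by using this design in (1) and $\beta_1\le\bar ah/2$.

**Removing the first-turn noise.** Let $\Sigma=D_1-Y_1/2$. Differentiating the unbiasedness identity in the first-turn hazard, as in Appendix B.3, gives
$$\operatorname{Cov}(\widehat\mu,\Sigma)=\frac{1-\bar ah}4,\qquad\mathbb E\Sigma^2=\frac{\mathbb EY_1}4.$$
The budget gives $Y_1\le B-(M-1)Y_M\le B-MY_M/2$. Put $\widetilde\mu=\widehat\mu-\Sigma/B$. Expanding its squared error yields
$$
\operatorname{Var}(\widehat\mu)\ge\frac1{4B}+\mathbb E(\widetilde\mu-\mu)^2+\frac{M\,\mathbb EY_M}{8B^2}-\frac{\bar ah}{2B}. \tag{16}
$$

**The Bayes risk.** Now let expectations include the prior. Let $n_g$ count purchases of turn $M$ with label $g$, and put $\bar y=\sum_g\mathbb En_g$. The likelihood factors over labels, so the $a_g$ are independent given the transcript.

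Let $p_g$ be the posterior mean of $a_g$. If $a_g=0$, no late event with that label is seen, and $p_g\ge p(1-h)^{n_g}$. Therefore
$$
\mathbb E[p_g(1-p_g)]=\mathbb E[p_g;a_g=0]\ge p(1-p-h\,\mathbb En_g).
$$
Summing the posterior variances gives
$$
\mathbb E(\widetilde\mu-\mu)^2\ge\frac{ph^2}{4d^2}\Big(\frac d2-h\bar y\Big).
$$
Average (16) over the prior, and distinguish whether $\bar y\le d/(4h)$. The prior mean of $\operatorname{Var}_{P_a}(\widehat\mu)-V_\Pi/B$ is at least
$$
\min\Big\{\frac{ph^2}{16d},\frac{Md}{32hB^2}\Big\}-\frac{3pq}B
=\Big(\min\{16p,2^{-9}\}-12p\Big)\Big(\frac{dM^2}{B^4}\Big)^{1/3}.
$$
The coefficient equals $2^{-11}$, which proves (a). ∎

### E.2 Small budgets

We use the two-point bound. If two transcript laws have overlap $\int\min(d\mathbb P,d\mathbb P')\ge3/4$ and their targets differ by $\Delta$, then one of the two mean squared errors is at least $3\Delta^2/16$. This follows by integrating $(x-\mu)^2+(x-\mu')^2\ge\Delta^2/2$ against the overlap.

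**Proof of (b).** Let $\mathbb E_0$ refer to the law with no events, and put $x_t=1+\mathbb E_0Y_t$. Since $Y_t$ is nonincreasing in $t$ and $\sum_tY_t\le B$,
$$
tx_t\le2B,\qquad\sum_{t\in\{1,2,4,\dots,M\}}tx_t\le4B. \tag{17}
$$
Fix such a $t$ and let $h=1/(8x_t)$. Consider the two laws under which $T=t$ with probability $h'\in\{h,2h\}$, and no event occurs otherwise.

An event-free transcript has likelihood $(1-h')^{Y_t}$ relative to the law with no events. The overlap is therefore at least $\mathbb E_0(1-2h)^{Y_t}\ge3/4$. Hence one of the two laws has mean squared error at least $3h^2/16$.

For both laws, $V=th'(1-h')\in[th/2,2th]$. By (17), $\kappa\ge t^2/(32M^2)$. The assumed guarantee and monotonicity of $r$ give
$$
r\Big(\frac{t^2}{32M^2}\Big)\ge\frac{3h^2/16}{2th/B}=\frac{3B}{256\,tx_t}.
$$
Summing the reciprocals and using (17) gives the bound $1024/3\le342$. ∎

**Proof of (c).** Each prompt shows a uniform label in $\{1,\dots,K\}$. Policy $\pi_g$ predicts zero until the trajectory ends. It runs prompts with label $g$ completely, and runs any other prompt completely with probability $1/M$.

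Under the law with no events, some label $g$ receives at most $B/(MK)$ purchases of turn $M$ in expectation. Let $h=KM/(8B)$. Consider the two laws under which only label $g$ has events, at turn $M$, with conditional probability $h$ or $2h$.

As above, the overlap is at least $3/4$. The targets differ by $M/(8B)$, so one mean squared error is at least $3M^2/(1024B^2)\ge M^2/(342B^2)$. Under both laws, $\sigma^2(\pi_g)\le M/(4B)$ and $1\le c(\pi_g)\le2M/K$. This gives the stated bound on $V_\Pi/B$. ∎
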